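# Exact asymptotics of the NTK power series at every depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the sphere, the Neural Tangent Kernel (NTK) of a fully connected network is a power series whose coefficients obey a recurrence in the depth. We solve this recurrence asymptotically, leading constant included, at every depth and without a unit variance condition. The result covers activations with kinks at arbitrary points, activations analytic in a strip such as Tanh, Sigmoid, Softplus and SiLU, and entire activations such as GELU. From it we obtain exact eigenvalue asymptotics. For Tanh the eigenvalue at frequency $k$ is equivalent to $Ck^{\rho}\exp(-ck^{2/3})$, with $C,\rho,c$ explicit, and at unit variance depth enlarges the reproducing kernel Hilbert space (RKHS) precisely in the chaotic phase. We also find the optimal decay rates for the eigenvalues of NTK matrices over arbitrary spherical data.

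## 1 Introduction

The choice of activation and the number of layers are two of the most basic design decisions for a neural network. At infinite width their effect on training is encoded in one object, the NTK (Jacot et al., 2018). Its eigenvalues set the speed at which each frequency is learned, and their decay determines the RKHS and the rates of kernel regression (Caponnetto & De Vito, 2007).

Murray et al. (2023, Theorem 3.1) expanded the NTK of a unit variance network as a power series and gave a recurrence for its coefficients. Each step of the recurrence involves infinite sums over compositions of integers. They extracted decay rates for three activations with one hidden layer. For deeper networks they obtained an upper bound when the squared Hermite coefficients are exactly geometric, and left other decay patterns open.

The most general subsequent result we know of is due to Holzmüller & Schölpple (2026). They determine the order of the eigenvalues at every depth for activations with a kink at the origin only. For smooth nonpolynomial activations they show that the decay is faster than any power. This leaves open both the rate and whether depth affects it.

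We answer both questions by finding the exact asymptotics of the coefficients. Consider for example a unit variance Tanh network with $L$ hidden layers, a first-layer bias and inputs on $\mathbb S^d$. Let $\chi=\sigma_w^2\mathbb E[\tanh'(Z)^2]$, where $Z\sim\mathcal N(0,1)$, and $\gamma_w$ and $\sigma_w$ are the weight scales of the first and later layers. Then the coefficients and eigenvalues satisfy
$$
\kappa_{p,L+1}\sim A\,p^{1/2}e^{-\beta\sqrt p},\qquad
\bar\lambda_k\sim A'k^{(5-2d)/3}e^{-\frac32(\beta k)^{2/3}},\qquad
\beta=\frac{\pi}{\gamma_w\max(1,\chi)^{(L-1)/2}} .
$$
The bounds of Murray et al., which concern $L=1$, are $O(e^{-\frac\pi2\sqrt p})$ and $O(k^{1/2-d}e^{-\frac\pi2\sqrt k})$.

### 1.1 Contributions

- Theorems 3.1 and 3.2 give the leading term of the NTK coefficients at every depth, with arbitrary layer variances.
- Theorem 4.1 gives the eigenvalues for uniform data up to a factor $1+o(1)$.
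- Corollary 4.2 decides when depth enlarges the RKHS. For continuous activations and a random first-layer bias, it also proves the conjecture of Holzmüller & Schölpple that kinks away from the origin lead to the same Sobolev spaces as kinks at the origin.
- Theorem 4.3 gives the optimal distribution-free decay rates for the eigenvalues of NTK matrices.

### 1.2 Related work

**Spectra of neural kernels:** Bietti & Bach (2021) and Chen & Xu (2021) proved that the RKHS of the ReLU NTK does not depend on depth, up to parity constraints. Chen & Xu did so by computing the asymptotics of its Taylor coefficients from its closed form. Holzmüller & Schölpple (2026) extended depth independence to general kinks at the origin. They also treat polynomial activations and several bias conventions that we do not consider. Azevedo & Menegatto (2015) expressed the eigenvalues of a dot-product kernel through its coefficients, and Scetbon & Harchaoui (2021) derived bounds under polynomial and geometric decay.

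**Hermite coefficients:** Hermite expansions of neural kernels go back to Daniely et al. (2016). That complex singularities control Hermite coefficients is classical (Boyd, 1984), and Panigrahi et al. (2020) applied such estimates to Tanh. Our Lemma B.1 is a version of this principle.

**Branching processes:** We adopt from Liang & Tran-Bach (2020) the view of a deep kernel as a probability generating function. For supercritical Galton–Watson processes with offspring tail $e^{-x^\rho}$, Denisov et al. (2013) showed that large values originate in the first generation. They obtained logarithmic tail asymptotics for $\rho<1$ and sharp ones for $\rho<1/2$. Tanh falls at $\rho=1/2$, the known threshold at which Gaussian fluctuations begin to matter (Asmussen et al., 1999). Our main technical step, Lemma B.3, is a sharp local estimate at this threshold, for any mean and with oscillating weights. It uses the truncation method surveyed by Nagaev (1979). The GELU case resembles the supercritical composition scheme of Flajolet & Sedgewick (2009).

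## 2 Preliminaries

We write $[L]=\{1,\dots,L\}$, and $[t^p]F$ or $F_p$ for the $p$th coefficient of a power series $F$. The notation $x_p\sim y_p$ means $x_p/y_p\to1$, and $x_p\asymp y_p$ means that the ratio eventually stays between two positive constants. The depth, the dimension, the activation and the hyperparameters are fixed in all limits.

### 2.1 Hermite coefficients

Let $\gamma$ be the standard Gaussian density and $h_n=(-1)^n\gamma^{(n)}/(\gamma\sqrt{n!})$ the orthonormal Hermite polynomials. Put $\mu_n(f)=\mathbb E[f(Z)h_n(Z)]$. If $f$ is locally absolutely continuous and polynomially bounded, and $f'\in L^2(\gamma)$, then (Murray et al., 2023, Lemma B.3)
$$
\mu_n(f')=\sqrt{n+1}\,\mu_{n+1}(f).\tag{1}
$$

### 2.2 The kernel recursion

Inputs lie on $\mathbb S^d\subset\mathbb R^{d+1}$ with $d\ge2$. The network has $L$ hidden layers, activation $\phi$ and Gaussian parameters in the NTK parametrization. The weight and bias scales are $\gamma_w,\gamma_b$ in the first layer and $\sigma_w,\sigma_b$ in the others.

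**Assumption 1.** We have $\gamma_w,\gamma_b,\sigma_w>0$ and $\sigma_b\ge0$. The activation is nonconstant, locally absolutely continuous and polynomially bounded, and $\phi'(\sqrt q\,\cdot)\in L^2(\gamma)$ for all $q>0$.

The infinite width kernels are functions of $t=\langle \mathbf x,\mathbf y\rangle$, given by the following recursion (Jacot et al., 2018; Daniely et al., 2016). Start from $\Sigma_1(t)=\Theta_1(t)=\gamma_b^2+\gamma_w^2t$. With $q_l=\Sigma_l(1)$ and $G_l=\Sigma_l/q_l$, set
$$
\begin{aligned}
\Sigma_{l+1}&=\sigma_b^2+\sigma_w^2\sum_{n\ge0}\mu_n\big(\phi(\sqrt{q_l}\,\cdot)\big)^2G_l^n,\\
D_l&=\sigma_w^2\sum_{n\ge0}\mu_n\big(\phi'(\sqrt{q_l}\,\cdot)\big)^2G_l^n,\\
\Theta_{l+1}&=\Sigma_{l+1}+\Theta_lD_l .
\end{aligned}\tag{2}
$$
The NTK is $\Theta_{L+1}$ and the Gaussian process kernel is $\Sigma_{L+1}$. All these series have nonnegative summable coefficients, and (1) gives
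$$
\Sigma_{l+1}'=D_l\,\Sigma_l' .\tag{3}
$$
We put $\kappa_{p,l}=[t^p]\Theta_l$. *Unit variance* means that $q_l=1$ for all $l$. In that case, comparing coefficients in (2) gives the recurrence of Murray et al.

## 3 Solving the coefficient recurrence

Our hypothesis on the activation concerns the Fourier transform of $\phi'$ at high frequencies.

**Assumption 2.** For some $\nu\ge1$ the distributional derivative $\phi^{(\nu)}$ is a finite signed measure. Moreover
$$
\Phi(\xi)=(-i\xi)^{1-\nu}\int e^{i\xi x}\,\phi^{(\nu)}(dx)
$$
has one of the following forms as $\xi\to+\infty$, for some $s\in\mathbb R$.

- **(S)** $\Phi(\xi)=\xi^{-s}\big(\sum_{j=1}^Jc_je^{iz_j\xi}+o(e^{-a\xi})\big)$. Here $J\ge1$, the $c_j$ are nonzero, and the $z_j$ are distinct with $\operatorname{Im}z_j=a\ge0$. If $a=0$ we require $s>1/2$.
- **(G)** $\Phi(\xi)=(c+o(1))\,\xi^{-s}e^{-b\xi^2/2}$, with $c\ne0$ and $b>0$.

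In case (S) with $a=0$, we also allow $\phi$ to differ from such a function by a $C^\infty$ function whose derivatives are all polynomially bounded.

The $z_j$ are the dominant singularities of $\phi$. The case $a=0$ includes every continuous, piecewise $C^\infty$ activation with finitely many kinks and polynomially bounded derivatives on each piece. Then $s$ is the lowest order of a derivative that jumps. Table 1 lists examples, which are verified in Appendix A.3.

*Table 1: Parameters of common activations.*

| Activation | Case | $s$ | $z_j$ or $b$ | $c_j$ or $c$ |
|---|---|---|---|---|
| ReLU | S | $1$ | $0$ | $i$ |
| ReLU6 | S | $1$ | $0,\ 6$ | $i,\ -i$ |
| Hardtanh | S | $1$ | $-1,\ 1$ | $i,\ -i$ |
| Tanh | S | $-1$ | $i\pi/2$ | $2\pi$ |
| Sigmoid | S | $-1$ | $i\pi$ | $2\pi$ |
| Softplus | S | $0$ | $i\pi$ | $2\pi i$ |
| SiLU | S | $-1$ | $i\pi$ | $2\pi^2i$ |
| GELU | G | $-1$ | $b=1$ | $i$ |
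| $\mathcal N(0,\sigma^2)$ density | G | $-1$ | $b=\sigma^2$ | $-i$ |
| erf | G | $0$ | $b=1/2$ | $2$ |

Throughout the main text $\alpha=s+\tfrac12$. We attach four numbers to layer $l$:
$$
\begin{aligned}
\chi_l&=D_l(1)=\sigma_w^2\mathbb E[\phi'(\sqrt{q_l}Z)^2],& M_l&=\Sigma_l'(1)=\gamma_w^2\chi_1\cdots\chi_{l-1},\\
\eta_l&=\frac{M_l+\Sigma_l''(1)}{8M_l^2},& W_l&=\Theta_l(1)\,\chi_{l+1}\cdots\chi_L .
\end{aligned}
$$
By (2) and (3), these are computed by scalar recursions. The value $\eta_l=\infty$ occurs only when $a=0$, and we use the conventions $0\cdot\infty=0$ and $e^{-\infty}=0$.

In case (S), let $\varrho_l(z)=(2\pi q_l)^{-1/2}e^{-z^2/(2q_l)}$ and $\omega_{jk}=z_j-\bar z_k$. The contribution of layer $l$ will be
$$
\delta_l(p)=\frac{\sigma_w^2M_l^{\alpha-1}}{2\pi\,p^{\alpha}}\sum_{j,k=1}^Jc_j\bar c_k\,\varrho_l\Big(\frac{z_j+\bar z_k}2\Big)\exp\Big(i\omega_{jk}\sqrt{p/M_l}-\eta_l\omega_{jk}^2\Big).\tag{4}
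$$
Put
$$
M=\max_{l\in[L]}M_l,\qquad\beta=\frac{2a}{\sqrt M}.
$$
Let $\mathcal L=[L]$ if $a=0$, and $\mathcal L=\{l\in[L]:M_l=M\}$ if $a>0$. Finally, set
$$
A=\frac{\sigma_w^2}{2\pi}\sum_{l\in\mathcal L}W_lM_l^{\alpha-1}e^{4a^2\eta_l}\sum_{j=1}^J|c_j|^2\varrho_l(\operatorname{Re}z_j).
$$

**Theorem 3.1.** *Under Assumptions 1 and 2(S), for every $L\ge1$ and as $p\to\infty$,*
$$
\kappa_{p,L+1}=\sum_{l=1}^LW_l\,\delta_l(p)+o\big(p^{-\alpha}e^{-\beta\sqrt p}\big),\tag{5}
$$
$$
p\,[t^p]\Sigma_{L+1}=\sum_{l=1}^L\frac{M_{L+1}}{\chi_l}\,\delta_l(p)+o\big(p^{-\alpha}e^{-\beta\sqrt p}\big).\tag{6}
$$
*Both sums are $\asymp p^{-\alpha}e^{-\beta\sqrt p}$. If $J=1$, then $\kappa_{p,L+1}\sim A\,p^{-\alpha}e^{-\beta\sqrt p}$.*

The proof is in Appendix B.3. To interpret the result, note that $M_l$ is the variance of the derivative of a layer $l$ preactivation in a unit tangent direction. When $a>0$, the layer whose preactivations vary fastest sets the rate. When $a=0$, all layers contribute at the same order.

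In case (G), let $\tau$ be the largest $t\ge1$ such that $\Sigma_l(t)\le q_l+b$ for all $l\in[L]$, where a divergent series has value $+\infty$. Call a layer $l\in[L]$ *active* if $\Sigma_l(\tau)=q_l+b$.

**Theorem 3.2.** *Under Assumptions 1 and 2(G), $\tau$ exists, $\tau>1$, and some layer is active. If $s\le-1/2$, as for GELU and the Gaussian, then $L$ is the only active layer. Whenever there is exactly one active layer $\ell$,*
$$
\kappa_{p,L+1}\sim A_{\rm G}\,p^{-\alpha}\tau^{-p},\qquad
A_{\rm G}=\frac{\sigma_w^2|c|^2\,(\tau\Sigma_\ell'(\tau))^{\alpha-1}}{(2\pi)^{3/2}\sqrt{q_\ell+b}}\;\Theta_\ell(\tau)\prod_{l=\ell+1}^LD_l(\tau).
$$

The proof is in Appendix B.4.

The condition $\gamma_b>0$ removes parity effects. Without biases the Tanh NTK is odd, so half of its coefficients vanish. In case (S), averaging restores the formulas.

**Proposition 3.3.** *Let Assumptions 1 and 2(S) hold, except that $\gamma_b=0$. Then (5) and (6) hold with each left side replaced by the mean of its values at $p$ and $p+1$. Parts 1 and 2 of Theorem 4.1 below hold for $(\bar\lambda_k+\bar\lambda_{k+1})/2$.*

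As a check, take ReLU with $\gamma_w=1$, $\sigma_w^2=2$ and no biases. The averaged coefficient is then equivalent to $L(L+1)(2\pi p)^{-3/2}$, in agreement with Chen & Xu (2021).

## 4 Determining the spectrum from the coefficients

### 4.1 Uniform data and the role of depth

Let $\bar\lambda_k$ be the eigenvalue of the NTK on spherical harmonics of degree $k$, with respect to surface measure on $\mathbb S^d$.

**Theorem 4.1.** *Under Assumptions 1 and 2, the following hold for every $L\ge1$ as $k\to\infty$.*

1. *In case (S) with $a=0$,*
$$
\bar\lambda_k\sim A\,(2\pi)^{d/2}\,2^{s+\frac{d-1}2}\,\Gamma\big(s+\tfrac{d-1}2\big)\,k^{-(d+2s-1)} .
$$
2. *In case (S) with $a>0$,*
$$
\bar\lambda_k\sim A\,(2\pi)^{d/2}\sqrt{\frac{8\pi}{3\beta}}\;e^{-\beta^2/12}\Big(\frac{k^2}\beta\Big)^{\frac{1-4s-2d}6}\exp\Big(-\frac32(\beta k)^{2/3}\Big).
$$
3. *In case (G) with one active layer, writing $\tau=\cosh\theta$ with $\theta>0$,*
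$$
\bar\lambda_k\sim2\pi^{\frac{d+1}2}A_{\rm G}\,(\tanh\theta)^{\alpha-1}(1-e^{-2\theta})^{\frac{d-1}2}\,k^{-s-d/2}e^{-k\theta}.
$$

For the shallow Gaussian NTK, Murray et al. (2023, Corollary 4.7) place $\bar\lambda_k$ between $(2\tau)^{-k}$ and $\tau^{-k}$, up to powers of $k$. Part 3 shows that the true base is $\tau+\sqrt{\tau^2-1}$.

Let $\mathcal H_L$ be the RKHS of the NTK with $L$ hidden layers, viewed as a set of functions on $\mathbb S^d$.

**Corollary 4.2.** *Let Assumptions 1 and 2 hold.*

1. *In case (S) with $a=0$, $\mathcal H_L$ is the Sobolev space $H^{s+(d-1)/2}(\mathbb S^d)$ for all $L$. The RKHS of $\Sigma_{L+1}$ is $H^{s+(d+1)/2}(\mathbb S^d)$.*
2. *In case (S) with $a>0$, $\mathcal H_L$ equals the RKHS of the network with one hidden layer in which $\gamma_w^2$ is replaced by $M$. We have $\mathcal H_L\subsetneq\mathcal H_{L+1}$ if $M_{L+1}>\max_{l\le L}M_l$, and equality otherwise. At unit variance all $\chi_l$ equal one number $\chi$. The spaces then all coincide if $\chi\le1$, and increase strictly with $L$ if $\chi>1$.*
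3. *In case (G) with $s\le-1/2$, $\mathcal H_L\subsetneq\mathcal H_{L+1}$ for all $L$.*

The threshold $\chi=1$ is the order-to-chaos transition of Poole et al. (2016). Both phases occur for unit variance Tanh networks. Indeed $\chi<1$ for small $\sigma_w$, while $\sigma_b=0$ gives $\chi=\sum_nn\mu_n(\phi)^2/\sum_n\mu_n(\phi)^2>1$.

### 4.2 Arbitrary data

For points $\mathbf x_1,\dots,\mathbf x_n\in\mathbb S^d$, let $\mathbf K$ be the matrix with entries $n^{-1}\Theta_{L+1}(\langle\mathbf x_u,\mathbf x_v\rangle)$, and let $\lambda_j(\mathbf K)$ be its $j$th largest eigenvalue. Define $\Lambda_j$ as the supremum of $\lambda_j(\mathbf K)$ over all $n\ge j$ and all choices of points. Put $k_j=(d!\,j/2)^{1/d}$.

**Theorem 4.3.** *In the three cases of Theorem 4.1, respectively,*
$$
\Lambda_j\asymp j^{-1-(2s-1)/d},\qquad \log\Lambda_j\sim-\tfrac32(\beta k_j)^{2/3},\qquad\log\Lambda_j\sim-\theta k_j .
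$$
*The same estimates hold for the $j$th eigenvalue of the NTK integral operator under any data density bounded above and away from zero.*

For shallow Tanh networks and data of full rank, Murray et al. (2023, Theorem 4.8) bound $\lambda_n(\mathbf K)$ by $\exp(-cn^{1/(2d+2)})$. Theorem 4.3 gives $\exp(-cn^{2/(3d)})$ at every depth. The results of this section are proved in Appendix C.

## 5 Conclusion

The tail of the NTK power series is determined by the dominant singularities of the activation and a few scalars per layer. Depth leaves the RKHS unchanged for activations with kinks, always enlarges it for GELU, and enlarges it for unit variance Tanh networks exactly in the chaotic phase. Our estimates are for fixed depth and dimension. They do not cover periodic activations, or case (G) with several active layers or without a first-layer bias.

# Appendix

Appendix A collects standard tools and checks the examples. Appendix B proves the results of Section 3, and Appendix C those of Section 4. The letter $C$ denotes a positive constant that may change from line to line.

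## A Background material

### A.1 Random walks

Let $X$ take values in $\mathbb Z_{\ge0}$, with mean $m\in(0,\infty)$ and variance $v\in(0,\infty]$. Let $S_n$ be the sum of $n$ independent copies. Suppose that $X$ has span 1, meaning that the differences of its support points have greatest common divisor 1. We use two classical theorems.

**Renewal theorem** (Erdős et al., 1949). As $p\to\infty$, $\sum_{n\ge0}\mathbb P(S_n=p)\to1/m$.

**Local limit theorem** (Gnedenko & Kolmogorov, 1954, §§35, 49, 50). Suppose that $v<\infty$, or that $\mathbb P(X>p)\sim Cp^{-\alpha}$ with $1<\alpha\le2$. Then, for a bounded and uniformly continuous probability density $f$,
$$
\sup_p\Big|B_n\mathbb P(S_n=p)-f\Big(\frac{p-mn}{B_n}\Big)\Big|\to0 .
$$
If $v<\infty$, then $B_n=\sqrt{vn}$ and $f=\gamma$. Otherwise $B_n=n^{1/\alpha}$ for $\alpha<2$, and $B_n=\sqrt{n\log n}$ for $\alpha=2$.

We also need two elementary bounds. For $h,y>0$, Markov's inequality gives
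$$
\mathbb P(S_n\ge p,\ \text{all steps}\le y)\le e^{-hp}\,\mathbb E[e^{hX};X\le y]^n .\tag{7}
$$
The walk is nondecreasing, and once it reaches $p$ it stays there for a geometric time of mean $1/\mathbb P(X>0)$. Hence
$$
\sum_{n\le N}\mathbb P(S_n=p)\le\frac{\mathbb P(S_N\ge p)}{\mathbb P(X>0)} .\tag{8}
$$

### A.2 Oscillating sums

**Lemma A.1.** *Let $\omega\ne0$ be real.*

1. *The sum of $e^{i\omega\sqrt n}$ over the integers of one parity in any subinterval of $[0,N]$ is $O(\sqrt N)$.*
2. *Let $I_N\subset[0,N]$ be intervals with $|I_N|/\sqrt N\to\infty$. Weight each $n\in I_N$ by a fixed continuous function of its relative position in $I_N$, plus a uniform $o(1)$. Then the weighted sum of $e^{i\omega\sqrt n}$ over either parity class in $I_N$ is $o(|I_N|)$.*

*Proof.* The function $e^{i\omega\sqrt x}$ has total variation $|\omega|\sqrt N$ on $[0,N]$. So the sum differs from half the corresponding integral by $O(\sqrt N)$. That integral is $\int2ye^{i\omega y}dy$ over a subinterval of $[0,\sqrt N]$, which is $O(\sqrt N)$ by parts. For part 2, approximate the weight uniformly by step functions. ∎

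### A.3 Verifying the examples

Let $\phi$ be piecewise smooth as described in Section 3. Multiply it by a compactly supported smooth cutoff equal to 1 near the kinks. This changes $\phi$ by an allowed smooth function. If $\phi^{(s)}$ has jumps $\Delta_j$ at the points $z_j$, then $\phi^{(s+1)}$ now consists of point masses $\Delta_j$ at $z_j$ plus an integrable function. The Riemann–Lebesgue lemma gives (S) with $c_j=i^s\Delta_j$.

For the other entries of Table 1 take $\nu=2$. The standard transforms of $\operatorname{sech}^2$ and of the Gaussian give the following values of $\Phi$.

- For Tanh, Sigmoid, Softplus and SiLU:
$$
\frac{\pi\xi}{\sinh(\pi\xi/2)},\qquad\frac{\pi\xi}{\sinh\pi\xi},\qquad\frac{i\pi}{\sinh\pi\xi},\qquad\frac{i\pi^2\xi\cosh\pi\xi}{\sinh^2\pi\xi}.
$$
- For GELU, the Gaussian and erf:
$$
i(\xi+\xi^{-1})e^{-\xi^2/2},\qquad-i\xi e^{-\sigma^2\xi^2/2},\qquad 2e^{-\xi^2/4}.
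$$

## B Solving the coefficient recurrence

### B.1 Hermite coefficients

To treat both cases at once, put $b=0$ in case (S). In case (G) put $J=1$, $c_1=c$ and $z_1=a=0$.

**Lemma B.1.** *Let $q>0$, $g=\phi'(\sqrt q\,\cdot)$, $r=1+b/q$ and*
$$
Y_n=\sum_jc_j\exp\Big(-\frac{z_j^2}{4q}+iz_j\sqrt{n/q}\Big).
$$
*Then*
$$
\mu_n(g)^2=\frac{(q+b)^{s-1}}{(2\pi)^{3/2}}\,r^{-n}n^{-s-1/2}\Big(|Y_n|^2+(-1)^n\operatorname{Re}(Y_n^2)+o\big(e^{-2a\sqrt{n/q}}\big)\Big).
$$

*Proof.* By repeated use of (1), the smooth addend allowed in Assumption 2 has Hermite coefficients smaller than any power of $n$. We may therefore drop it.

We have $\sqrt{n!}\,\mu_n(g)=\int g\,(-1)^n\gamma^{(n)}$. For $n\ge\nu$, move $\nu-1$ derivatives onto $g$ and insert
$$
(-1)^k\gamma^{(k)}(x)=\frac1{2\pi}\int(-i\xi)^ke^{i\xi x-\xi^2/2}d\xi .
$$
Since $g^{(\nu-1)}$ is a finite real measure, Fubini's theorem gives
$$
\sqrt{n!}\,\mu_n(g)=\frac1{\pi\sqrt q}\operatorname{Re}\int_0^\infty(-i\xi)^ne^{-\xi^2/2}\,\Phi(\xi/\sqrt q)\,d\xi .
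$$
Put $\Psi(\xi)=e^{b\xi^2/2}\Phi(\xi)$ and substitute $\xi=y/\sqrt r$. The right side becomes
$$
\frac{r^{-n/2}}{\pi\sqrt{q+b}}\operatorname{Re}\Big[(-i)^n\int_0^\infty y^ne^{-y^2/2}\,\Psi\big(y/\sqrt{q+b}\big)\,dy\Big].
$$

We have $|\Psi(y)|\le C(y^{-C}+y^C)$, and $y^{n\pm C}e^{-y^2/2}$ increases on $[0,\sqrt n/2]$ for large $n$. So this interval contributes $O(n^Ce^{-n/8}(n/e)^{n/2})$ to the integral, which is negligible.

For $y=\sqrt n+u\ge\sqrt n/2$, write
$$
y^ne^{-y^2/2}=(n/e)^{n/2}\exp\big(n\log(1+u/\sqrt n)-u\sqrt n-u^2/2\big).
$$
The exponent is at most $-u^2/2$ and tends to $-u^2$. Also $(y/\sqrt n)^{-s}\le C(1+|u|)^{|s|}$. By dominated convergence and $\int e^{-u^2+i\zeta u}du=\sqrt\pi e^{-\zeta^2/4}$, the integral equals
$$
\sqrt\pi\,(n/e)^{n/2}(q+b)^{s/2}n^{-s/2}\big(Y_n+o(e^{-a\sqrt{n/q}})\big).
$$
To finish, use $\sqrt{n!}\sim(2\pi n)^{1/4}(n/e)^{n/2}$ and the identity $2(\operatorname{Re}[(-i)^nY])^2=|Y|^2+(-1)^n\operatorname{Re}(Y^2)$. ∎

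### B.2 Products and compositions

In this subsection $\alpha\in\mathbb R$ and $\beta\ge0$ are arbitrary, and
$$
\mathcal E(p)=(1+p)^{-\alpha}e^{-\beta\sqrt p}.
$$
Call a series $F$ *regular* if $F_p=O(\mathcal E(p))$ and $F_{p+1}-F_p=o(\mathcal E(p))$. The next lemma is the usual convolution property of subexponential sequences (Chover et al., 1973).

**Lemma B.2.** *Suppose that $\beta>0$ or $\alpha>1$. If $F$ and $H$ are regular, then so is $FH$, and*
$$
(FH)_p=F(1)H_p+H(1)F_p+o(\mathcal E(p)).
$$

*Proof.* For $j\le p/2$ we have $\sqrt p-\sqrt{p-j}\le\sqrt j/2$. Hence
$$
\mathcal E(j)\mathcal E(p-j)/\mathcal E(p)\le C(1+j)^{-\alpha}e^{-\beta\sqrt j/2},
$$
which is summable in $j$. For fixed $j$, $H_{p-j}=H_p+o(\mathcal E(p))$. Dominated convergence gives $\sum_{j\le p/2}F_jH_{p-j}=F(1)H_p+o(\mathcal E(p))$. The other half of the convolution is symmetric. Regularity of $FH$ follows from the formula. ∎

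If $G$ is the generating function of $X$, then $[t^p]\sum_ny_nG^n$ equals
$$
(\mathcal Uy)(p):=\sum_{n\ge0}y_n\mathbb P(S_n=p).
$$

**Lemma B.3.** *Let $X$ be as in Appendix A.1, and assume one of the following.*

- *(i) $\beta>0$ and $\mathbb P(X=p)=O(\mathcal E(p)/p)$.*
- *(ii) $\beta=0$, $\alpha>1$ and $\mathbb P(X=p)=O(\mathcal E(p)/p)$. Moreover $v<\infty$ or $\mathbb P(X>p)\sim Cp^{-\alpha}$.*
- *(iii) $\beta=0$ and $\mathbb E[t^X]<\infty$ for some $t>1$.*

*Let $\operatorname{Im}\omega\ge\beta$, with $\omega$ real if $\beta=0$, and put $u_n=(1+mn)^{-\alpha}e^{i\omega\sqrt{mn}}$. Then*
$$
(\mathcal Uu)(p)=\frac{p^{-\alpha}}m\exp\Big(i\omega\sqrt p-\frac{\omega^2v}{8m}\Big)+o(\mathcal E(p)).\tag{9}
$$
*Furthermore $(\mathcal Uy)(p)=o(\mathcal E(p))$ if $y_n=(-1)^nu_n$ or if $y_n=o(\mathcal E(mn))$.*

*Proof.* The local limit theorem applies in each case. Let $B=B_{\lfloor p/m\rfloor}$, so that $B=o(p)$. For fixed $K>0$, call $\{n:|p-mn|\le KB\}$ the *window*. Put
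$$
\pi_p(n)=\mathbb P(S_n=p)\,\mathcal E(mn)/\mathcal E(p).
$$
The main work is to prove that
$$
\lim_{K\to\infty}\limsup_{p\to\infty}\sum_{|p-mn|>KB}\pi_p(n)=0 .\tag{10}
$$

*Step 1: indices of bounded weight.* Uniformly on the window, with $x=(p-mn)/B$,
$$
\mathbb P(S_n=p)=B^{-1}\big(f(x)+o(1)\big).\tag{11}
$$
The sum of these probabilities over the window tends to $m^{-1}\int_{-K}^Kf$. By the renewal theorem, their sum outside the window tends to $m^{-1}\int_{|x|>K}f$.

This proves (10) for any range of $n$ on which $\mathcal E(mn)\le C\mathcal E(p)$. It covers $mn\ge p$ in case (i), $mn\ge p/2$ in case (ii), and $p/2\le mn\le2p$ in case (iii).

In case (iii), Chernoff's bound gives $\mathbb P(S_n=p)\le Ce^{-\max(n,p)/C}$ for the remaining $n$. The weights are polynomial, so (10) follows in that case.

*Step 2: case (ii), $mn<p/2$.* Fix $0<\zeta<\min(1,\alpha-1)$, so that $\mathbb E[X^{1+\zeta}]<\infty$. Take
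$$
h=\frac{3(\alpha+1)\log p}p,\qquad y=\frac{\zeta p}{6(\alpha+1)},
$$
so that $e^{hy}=p^{\zeta/2}$. Since $e^x-1-x\le x^{1+\zeta}e^x$ for $x\ge0$,
$$
\mathbb E[e^{hX};X\le y]\le1+mh+Ch^{1+\zeta}p^{\zeta/2}=1+mh(1+o(1)).
$$
For large $p$, the bound (7) is therefore at most $e^{-hp/3}=p^{-\alpha-1}$. The event that $S_n=p$ and some step exceeds $y$ has probability at most $n\sup_{j>y}\mathbb P(X=j)\le Cnp^{-\alpha-1}$. Thus
$$
\sum_{mn<p/2}\pi_p(n)\le \frac Cp\sum_{1\le n\le p/m}n^{1-\alpha}\to0 .
$$

*Step 3: case (i), a truncated moment.* Summing the hypothesis gives $\mathbb P(X>y)\le Cy^{-1/2}\mathcal E(y)$ for $y\ge1$. Fix $\vartheta\in\mathbb R$ and let $h=(\beta\sqrt p+\vartheta\log p)/p$. We claim that
$$
\mathbb E[e^{hX};X\le p]\le1+mh+O(p^{-1})+O(p^{\vartheta-\alpha-1/2}).\tag{12}
$$
Split according to the value $j$ of $X$, with $p$ large.

- For $j\le\sqrt p$, $hj$ is bounded, so $e^{hj}\le1+hj+Ch^2j^2$. These terms give at most $1+mh+O(p^{-1})$.
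- For $\sqrt p<j\le p/2$, we have $hj\le\frac34\beta\sqrt j$. These terms give $O(p^{-1})$.
- For $p/2<j\le p$, we have $\sqrt j-j/\sqrt p\ge(p-j)/(3\sqrt p)$. Hence $hj-\beta\sqrt j\le\vartheta\log p-\beta(p-j)/(4\sqrt p)$. These terms give $O(p^{\vartheta-\alpha-1}\sqrt p)$.

This proves (12).

*Step 4: case (i), $mn<p-KB$.* We distinguish three ranges. In each we bound $\mathbb P(S_n\ge p)$ by $n\mathbb P(X>y)$ plus the right side of (7).

(a) Let $n\le p^{1/4}$. Take $y=p$ and $\vartheta=\alpha+\frac14$. The right side of (12) is $1+O(p^{-1/4})$, so $\mathbb P(S_n\ge p)\le Cp^{-1/4}\mathcal E(p)$. As $\sum_n\mathcal E(mn)<\infty$, this range contributes $O(p^{-1/4})$ to (10).

(b) Let $n>p^{1/4}$ and $p-mn\ge\sqrt p\log^2p$. Take $y=p$ and $\vartheta=\alpha-\frac12$. Then
$$
\mathbb P(S_n\ge p)\le n\mathbb P(X>p)+Ce^{-h(p-mn)}\le p^Ce^{-\beta(p-mn)/\sqrt p}.
$$
With $z=\sqrt{mn}$ this gives $\pi_p(n)\le p^C\exp(-\beta z(\sqrt p-z)/\sqrt p)$. Here $z\ge\sqrt m\,p^{1/8}$ and $\sqrt p-z\ge\frac12\log^2p$. For large $p$ it follows that
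$$
z(\sqrt p-z)/\sqrt p\ge\tfrac12\min(z,\sqrt p-z)\ge\tfrac14\log^2p .
$$
This range has $O(p)$ terms, so it contributes $o(1)$.

(c) Let $KB<p-mn<\sqrt p\log^2p$. Cover these $n$ by the blocks
$$
I_j=\{n:j\sqrt p\le p-mn<(j+1)\sqrt p\},\qquad KB/\sqrt p-1\le j\le\log^2p .
$$
On $I_j$ we have $\mathcal E(mn)/\mathcal E(p)\le Ce^{\beta j}$. Now take $y=\sqrt p$ and $h=(\beta+1)/\sqrt p$. As in the first item of Step 3, $\mathbb E[e^{hX};X\le y]\le1+mh+O(p^{-1})$. Applying (8) with $N=\max I_j$ gives
$$
\sum_{n\in I_j}\mathbb P(S_n=p)\le p^Ce^{-\beta p^{1/4}}+Ce^{-(\beta+1)j}\le Ce^{-(\beta+1)j},
$$
where the last step uses $j\le\log^2p$. Block $I_j$ therefore contributes at most $Ce^{-j}$, with $C$ independent of $K$. Since $B/\sqrt p\to\sqrt{v/m}>0$, summing over $j$ completes the proof of (10).

*Step 5: the window.* On the window, $\mathcal E(mn)/\mathcal E(p)$ is bounded and $n\to\infty$ uniformly. With (10) and (11), this proves the claim for $y_n=o(\mathcal E(mn))$. That claim implies the other two when $\operatorname{Im}\omega>\beta$, so assume $\operatorname{Im}\omega=\beta$. Then $|u_n|=\mathcal E(mn)$. By (10), it suffices to sum over the window and then let $K\to\infty$.

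Suppose $v<\infty$. On the window, $\sqrt{mn}=\sqrt p-\frac x2\sqrt{v/m}+o(1)$. By (11), the sum over either parity class of $n$, divided by $p^{-\alpha}e^{i\omega\sqrt p}$, is a Riemann sum converging to
$$
\frac1{2m}\int_{-K}^K\gamma(x)\exp\Big(-\frac{i\omega x}2\sqrt{v/m}\Big)dx .
$$
As $K\to\infty$ this tends to $(2m)^{-1}e^{-\omega^2v/(8m)}$. Adding and subtracting the two parity classes gives both claims.

Suppose $v=\infty$. Then $\beta=0$ and $B/\sqrt p\to\infty$. If $\omega=0$, the same Riemann sum argument gives $(2m)^{-1}$ for each parity class. If $\omega\ne0$, Lemma A.1 gives $0$ for each class. This agrees with our conventions in (9). ∎

### B.3 Proof of Theorem 3.1

Fix $L$, and define $\mathcal E$ using $\alpha=s+\frac12$ and $\beta=2a/\sqrt M$. Let $X_l$ have generating function $G_l$. Since $\gamma_b,\gamma_w>0$, induction in (2) and (3) gives $G_l(0)>0$ and $G_l'(0)>0$. So $X_l$ has span 1 and positive variance. Its mean $m$ and variance $v$ satisfy
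$$
m=\frac{M_l}{q_l},\qquad\frac v{8q_lm^2}=\eta_l-\frac1{8q_l}.\tag{13}
$$

We prove by induction on $l\in[L]$ that
$$
[t^p]D_l=\delta_l(p)+o(\mathcal E(p)).\tag{14}
$$
Since $2a/\sqrt{M_l}\ge\beta$, formula (4) shows that (14) makes $D_l$ regular.

Assume (14) for all layers below $l$. By (3), $\Sigma_l'=\gamma_w^2D_1\cdots D_{l-1}$. Lemma B.2 shows that $\Sigma_l'$ is regular and that
$$
q_l(p+1)\,\mathbb P(X_l=p+1)=[t^p]\Sigma_l'=\sum_{j<l}\frac{M_l}{\chi_j}\delta_j(p)+o(\mathcal E(p)).\tag{15}
$$
In particular $\mathbb P(X_l=p)=O(\mathcal E(p)/p)$. We check that Lemma B.3 applies to $X_l$.

- If $a>0$, condition (i) holds, and so $\eta_l<\infty$.
- If $a=0$ and $l=1$, then $X_1$ is bounded and (ii) holds.
- If $a=0$ and $l\ge2$, the right side of (15) is $p^{-\alpha}$ times the sum of a positive constant, finitely many multiples of $e^{i\omega\sqrt p}$ with real $\omega\ne0$, and $o(1)$. By Lemma A.1 and partial summation, the oscillating terms contribute $O(p^{-\alpha-1/2})$ to $\mathbb P(X_l>p)$. So $\mathbb P(X_l>p)\sim Cp^{-\alpha}$ and (ii) holds.

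By (2), $[t^p]D_l=\sigma_w^2(\mathcal Uy)(p)$ with $y_n=\mu_n(\phi'(\sqrt{q_l}\,\cdot))^2$. Expand $y_n$ by Lemma B.1, noting that $\sqrt{n/q_l}=\sqrt{mn}/\sqrt{M_l}$. Every frequency that occurs has imaginary part $2a/\sqrt{M_l}\ge\beta$. By Lemma B.3, the alternating terms and the error term contribute $o(\mathcal E(p))$.

Apply (9) with $\omega=\omega_{jk}/\sqrt{M_l}$ to each term of $|Y_n|^2$. Up to $o(\mathcal E(p))$, this shows that $[t^p]D_l$ equals
$$
\frac{\sigma_w^2q_l^{s-1}m^{\alpha-1}}{(2\pi)^{3/2}p^\alpha}\sum_{j,k}c_j\bar c_k\exp\Big(-\frac{z_j^2+\bar z_k^2}{4q_l}+i\omega_{jk}\sqrt{p/M_l}-\frac{\omega_{jk}^2v}{8q_lm^2}\Big).\tag{16}
$$
We have $q_l^{s-1}m^{\alpha-1}=q_l^{-1/2}M_l^{\alpha-1}$ and $2(z_j^2+\bar z_k^2)-\omega_{jk}^2=(z_j+\bar z_k)^2$. With (13), these identities show that (16) equals $\delta_l(p)$. This proves (14).

Formula (15) now holds for $l=L+1$ as well, and gives (6). It also shows that $[t^p]\Sigma_l=o(\mathcal E(p))$ for all $l\le L+1$. Apply Lemma B.2 inductively to $\Theta_{l+1}=\Sigma_{l+1}+\Theta_lD_l$. Each $\Theta_l$ is regular, and
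$$
\kappa_{p,l+1}=\chi_l\,\kappa_{p,l}+\Theta_l(1)\,\delta_l(p)+o(\mathcal E(p)).
$$
Since $\kappa_{p,1}=0$ for $p\ge2$, unrolling this recursion gives (5).

It remains to find the order of the sums. The double sum in (16) is a Hermitian form in the vector with entries $c_j\exp(-z_j^2/(4q_l)+iz_j\sqrt{p/M_l})$. If $v=\infty$, its matrix is the identity. Otherwise it is the Gram matrix of the random variables $e^{iz_j\sigma Z}$, where $\sigma^2=v/(4q_lm^2)>0$. These are linearly independent, so the matrix is positive definite. Hence $\delta_l(p)\asymp p^{-\alpha}e^{-2a\sqrt{p/M_l}}$, and both sums have the stated order.

Finally, $\omega_{jj}=2ia$, and $\operatorname{Re}\omega_{jk}\ne0$ for $j\ne k$. Separating the diagonal terms in (5) gives
$$
\kappa_{p,L+1}=p^{-\alpha}e^{-\beta\sqrt p}\Big(A+\sum_\omega A_\omega e^{i\omega\sqrt p}+o(1)\Big).\tag{17}
$$
Here $\omega$ runs over a finite set of nonzero reals, which is empty if $J=1$. ∎

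### B.4 Proof of Theorem 3.2

Let $r_l=1+b/q_l$. By Lemma B.1 and (1), both sums in (2), viewed as power series in $G_l$, have radius of convergence $r_l$. The first converges at $r_l$ if and only if $\alpha>0$.

The constraints defining $\tau$ read $G_l(t)\le r_l$. By monotone convergence they define a closed interval, which is bounded because $G_1$ is unbounded. Suppose all constraints are strict at some $t$. By induction on $l$, each $G_l$ then converges slightly beyond $t$, so the constraints persist by continuity. This shows both that $\tau>1$ and that some layer is active. If $\alpha\le0$, an active layer $l<L$ would force $\Sigma_{l+1}(\tau)=\infty$. So only $L$ is active when $s\le-1/2$.

Now let $\ell$ be the only active layer, and write $\tilde F(t)=F(\tau t)$. By the same induction, $\Sigma_\ell$ and $\Theta_\ell$ converge beyond $\tau$. Hence $\tilde G_\ell/r_\ell$ generates a random variable of span 1 that satisfies (iii) of Lemma B.3. Its mean is $m=\tau\Sigma_\ell'(\tau)/(q_\ell+b)$. Lemmas B.1 and B.3 with $\omega=0$ give
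$$
[t^p]\tilde D_\ell\sim A_0p^{-\alpha},\qquad A_0=\sigma_w^2|c|^2(2\pi)^{-3/2}(q_\ell+b)^{s-1}m^{\alpha-1}.
$$

We use the following product rule for nonzero series with nonnegative coefficients. Suppose $F_p\sim Cp^{-\alpha}$. Suppose also that $H_p$ decays geometrically, or that $\alpha>0$ and $H_p=O(p^{-\alpha-1})$. Then $(FH)_p\sim H(1)F_p$. Indeed, dominated convergence handles the terms $H_jF_{p-j}$ with $j\le p/2$, and the others sum to at most $\sup_{j>p/2}H_j\sum_{n\le p}F_n=o(p^{-\alpha})$.

Applying this rule to (3) and then to (2) gives
$$
[t^p]\tilde\Sigma_{\ell+1}=O(p^{-\alpha-1}),\qquad[t^p]\tilde\Theta_{\ell+1}\sim\Theta_\ell(\tau)A_0p^{-\alpha}.
$$
This finishes the proof if $\ell=L$.

Otherwise $\alpha>0$. Let $\ell<l\le L$, and suppose that $H=\tilde G_l$ has $H_p=O(p^{-\alpha-1})$. Among $n$ indices summing to $p$, one is at least $p/n$. Therefore
$$
[t^p]H^n\le Cn^{\alpha+2}H(1)^{n-1}p^{-\alpha-1}.
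$$
Layer $l$ is not active, so $H(1)<r_l$, and we can sum this bound in (2). Thus $\tilde D_l$ and $\tilde\Sigma_{l+1}$ have coefficients $O(p^{-\alpha-1})$. The product rule gives $[t^p]\tilde\Theta_{l+1}\sim D_l(\tau)[t^p]\tilde\Theta_l$. Induction on $l$ completes the proof. ∎

### B.5 Proof of Proposition 3.3: the coefficients

Write $\langle F\rangle_p=(F_p+F_{p+1})/2$. Redefine $F$ to be regular if $F_p=O(\mathcal E(p))$ and $\langle F\rangle_{p+1}-\langle F\rangle_p=o(\mathcal E(p))$. The domination in Lemma B.2 is unchanged, and now gives
$$
\langle FH\rangle_p=F(1)\langle H\rangle_p+H(1)\langle F\rangle_p+o(\mathcal E(p)).
$$

For $l=1$ we have $G_1(t)=t$, $M_1=q_1$ and $\eta_1=1/(8q_1)$. The alternating term in Lemma B.1 cancels to leading order on averaging. Hence $\langle D_1\rangle_p=\delta_1(p)+o(\mathcal E(p))$.

We claim that $X_l$ has span 1 or 2 for $l\ge2$. The quantity $|Y_n|^2e^{2a\sqrt{n/q_1}}$ is a nonzero trigonometric polynomial in $\sqrt n$. It does not tend to zero, while its increments do. By Lemma B.1, $\langle D_1\rangle_n>0$ for some three consecutive $n$. So $X_2$ has two support points at distance 1 or 2. This property passes from $X_l$ to $X_{l+1}$, whose support contains that of a sum of $n$ copies of $X_l$ for some $n\ge1$. The claim follows.

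For span 2, $S_n$ lies in a single parity class, and the lattice form of the local limit theorem carries a factor 2 on that class. The support of $X_l$ has greatest common divisor 1 or 2, and the renewal theorem has the corresponding lattice form. So both theorems of Appendix A.1 hold as stated with $\mathbb P(S_n=p)$ replaced by $\frac12\mathbb P(S_n\in\{p,p+1\})$.

All other estimates in Lemma B.3 are upper bounds that apply to $p$ and $p+1$ separately. That lemma therefore holds for the mean of $(\mathcal Uy)(p)$ and $(\mathcal Uy)(p+1)$. The tail asymptotics needed in (ii) follow from the averaged form of (15), because averaging changes the tail sum by $O(p^{-\alpha-1})$. The induction of Appendix B.3 now gives the averaged forms of (5), (6) and (17). The statement on eigenvalues is proved at the end of Appendix C.1. ∎

## C Determining the spectrum from the coefficients

### C.1 Proof of Theorem 4.1

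Let $F=\sum_pF_pt^p$ have nonnegative summable coefficients. We use the eigenvalue formula of Azevedo & Menegatto (2015), also proved by Murray et al. (2023, Theorem 4.6). After Legendre's duplication formula it reads
$$
\bar\lambda_k=\sum_{\substack{p\ge k\\p-k\text{ even}}}F_p\,w(p,k),\qquad w(p,k)=\frac{2\pi^{(d+1)/2}\,2^{-p}\,p!}{\big(\frac{p-k}2\big)!\;\Gamma\big(\frac{p+k+d+1}2\big)} .\tag{18}
$$

*The weights.* Let $P(p,k)=2^{-p}\binom p{(p-k)/2}$, so that
$$
w(p,k)=2\pi^{(d+1)/2}P(p,k)\,\frac{\Gamma(\frac{p+k}2+1)}{\Gamma(\frac{p+k+d+1}2)} .
$$
Let $I(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}=\frac{x^2}2+\frac{x^4}{12}+\cdots$. By Stirling's formula, uniformly for $k\le p/2$,
$$
P(p,k)\sim\sqrt{\frac{2p}{\pi(p^2-k^2)}}\,e^{-pI(k/p)} .
$$
For $k>p/2$, Chernoff's bound gives $P(p,k)\le e^{-pI(k/p)}\le e^{-k^2/(2p)-p/192}$. Hence, for all $1\le k\le p$,
$$
w(p,k)\le Cp^{-d/2}e^{-k^2/(2p)}.\tag{19}
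$$
When $p\to\infty$ with $k^6/p^5\to0$, we also get
$$
w(p,k)\sim2\Big(\frac{2\pi}p\Big)^{d/2}\exp\Big(-\frac{k^2}{2p}-\frac{k^4}{12p^3}\Big).\tag{20}
$$
For parts 1 and 2 we insert (17) into (18). The factor 2 in (20) cancels the density $\frac12$ of the parity class.

*Part 1.* Put $p=k^2x$. On the window $K^{-1}\le x\le K$, formula (20) and a Riemann sum show that the term $A$ in (17) contributes
$$
(1+o(1))\,A(2\pi)^{d/2}k^{2-2\alpha-d}\int_{1/K}^Kx^{-\alpha-d/2}e^{-1/(2x)}dx .
$$
The window has length $\asymp k^2$ in $p$. By Lemma A.1, the oscillating terms contribute $o(k^{2-2\alpha-d})$, and so does the error term.

By (19), the sum outside the window is at most $Ck^{2-2\alpha-d}(\varepsilon_K+o(1))$, where $\varepsilon_K$ is the same integral over $(0,\infty)\setminus[K^{-1},K]$. The full integral equals $2^{\alpha+d/2-1}\Gamma(\alpha+\frac d2-1)$. Letting $K\to\infty$ proves part 1. The argument is valid for any $\alpha>1$.

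*Part 2.* Let $y=(k^2/\beta)^{1/3}$ and write $\sqrt p=yx$. Then $\beta y=(\beta k)^{2/3}$ and
$$
\beta\sqrt p+\frac{k^2}{2p}=\frac32\beta y+\beta y\,(x-1)^2\,\frac{2x+1}{2x^2}.\tag{21}
$$
Put $x=1+u/\sqrt y$ and consider the window $|u|\le K$. There $p\sim y^2$ and $k^6/p^5\to0$, so (20) applies. Uniformly on the window, $k^4/(12p^3)\to\beta^2/12$, the last term of (21) tends to $\frac32\beta u^2$, and $dp/du\sim2y^{3/2}$. With $R=y^{3/2-2\alpha-d}e^{-3\beta y/2}$, the term $A$ contributes
$$
(1+o(1))\,2A(2\pi)^{d/2}e^{-\beta^2/12}R\int_{-K}^Ke^{-3\beta u^2/2}du .
$$
The window has length $\asymp y^{3/2}$ in $p$, whereas $\sqrt p\asymp y$. By Lemma A.1, the oscillating terms contribute $o(R)$, and so does the error term.

Outside the window we use (19). The last term of (21) is at least $\beta y(x-1)^2/x$.

- For $\frac12\le x\le2$ this is at least $\beta u^2/2$. These terms sum to at most $CR\big(\int_{|u|>K}e^{-\beta u^2/2}du+o(1)\big)$.
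- For other $x$ it is at least $\frac\beta4\max(y,\sqrt p)$. These terms sum to $o(R)$.

Let $K\to\infty$. Since $2\int_{\mathbb R}e^{-3\beta u^2/2}du=\sqrt{8\pi/(3\beta)}$, part 2 follows.

*Part 3.* The weights in (18) are nonnegative and supported on $p\ge k$. We may therefore replace $\kappa_{p,L+1}$, for large $p$, by the equivalent sequence $F_p=A_{\rm G}\tau^{-p}\Gamma(p+1-\alpha)/p!$. For large $k$ the binomial series gives
$$
F^{(k)}(x)=A_{\rm G}\,\Gamma(k+1-\alpha)\,\tau^{1-\alpha}(\tau-x)^{\alpha-k-1}.
$$
Termwise Beta integrals show that (18) is the same as
$$
\bar\lambda_k=\frac{2\pi^{d/2}}{2^k\,\Gamma(k+d/2)}\int_{-1}^1F^{(k)}(x)(1-x^2)^{k+d/2-1}dx .
$$
With $\psi(x)=\log\frac{1-x^2}{2(\tau-x)}$ we obtain
$$
\bar\lambda_k\sim2\pi^{d/2}A_{\rm G}\tau^{1-\alpha}k^{1-\alpha-d/2}\int_{-1}^1e^{k\psi(x)}(\tau-x)^{\alpha-1}(1-x^2)^{d/2-1}dx .
$$
The function $\psi$ has its unique maximum at $x_0=e^{-\theta}$. There $\psi(x_0)=-\theta$, $\tau-x_0=\sinh\theta$ and $\psi''(x_0)=-2/(1-x_0^2)$. By Laplace's method, the integral is equivalent to
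$$
\sqrt{\pi/k}\;e^{-k\theta}(\sinh\theta)^{\alpha-1}(1-x_0^2)^{(d-1)/2}.
$$
This proves part 3. ∎

*End of the proof of Proposition 3.3.* By (18),
$$
\bar\lambda_k+\bar\lambda_{k+1}=\sum_{\substack{p\ge k\\p-k\text{ even}}}w(p,k)\Big(\kappa_{p,L+1}+\frac{p+1}{p+k+d+1}\,\kappa_{p+1,L+1}\Big).
$$
The bracket is always $O(\mathcal E(p))$. On the windows used above $k/p\to0$, so there it equals $2\langle\Theta_{L+1}\rangle_p+o(\mathcal E(p))$. The proofs of parts 1 and 2 then apply with the averaged form of (17). ∎

### C.2 Proof of Corollary 4.2

The coefficients are eventually positive, so every eigenvalue is positive by (18). By Mercer's theorem, the RKHS consists of the functions whose spherical harmonic coefficients satisfy $\sum_{k,j}f_{k,j}^2/\bar\lambda_k<\infty$. One such space is contained in another exactly when the ratio of their eigenvalues is bounded. The space $H^\rho(\mathbb S^d)$ corresponds to $\bar\lambda_k\asymp k^{-2\rho}$.

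Part 1 for the NTK follows from Theorem 4.1. By (6), the coefficients of $\Sigma_{L+1}$ have the form (17) with $\alpha+1$ in place of $\alpha$ and a different positive constant. So its eigenvalues are $\asymp k^{-(d+2s+1)}$.

For part 2, the order of $\bar\lambda_k$ depends on the depth and the hyperparameters only through $M$. A larger $M$ gives a smaller $\beta$ and a strictly larger order. At unit variance, $M_l=\gamma_w^2\chi^{l-1}$.

For part 3, write $\tau_L$ for $\tau$ at depth $L$. Theorem 3.2 gives $\Sigma_L(\tau_{L+1})<q_L+b=\Sigma_L(\tau_L)$. Thus $\tau_{L+1}<\tau_L$, and Theorem 4.1 gives the strict inclusion. ∎

### C.3 Proof of Theorem 4.3

Let $N_k=O(k^{d-1})$ be the dimension of the space of harmonics of degree $k$, and let $Q_k=\sum_{k'<k}N_{k'}\sim2k^d/d!$. By Theorem 4.1, $\bar\lambda_k$ is equivalent to an eventually decreasing sequence. Counting multiplicities gives the stated estimates for the $j$th eigenvalue of the integral operator $T$ under the uniform distribution.

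For a density $\rho$, the operator has the same nonzero spectrum as $T^{1/2}\rho\,T^{1/2}$. By the min-max principle, its eigenvalues differ from those of $T$ by factors between $\inf\rho$ and $\sup\rho$. This proves the last assertion of the theorem.

For a bounded kernel, independent uniform points and fixed $j$, $\lambda_j(\mathbf K)$ converges almost surely to $\lambda_j(T)$ as $n\to\infty$ (Koltchinskii & Giné, 2000). So $\Lambda_j\ge\lambda_j(T)$, which gives the lower bounds.

For the upper bounds we split the kernel into a part of low rank and a tail, as do Belkin (2018) and Murray et al. (2023). For any points, the harmonics of degree below $k$ contribute a matrix of rank at most $Q_k$ to $\mathbf K$. The remainder is positive semidefinite. By the addition theorem its trace is
$$
T_k=|\mathbb S^d|^{-1}\sum_{k'\ge k}N_{k'}\bar\lambda_{k'} .
$$
Weyl's inequality now gives $\Lambda_j\le T_k/(j-Q_k)$ whenever $j>Q_k$.

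In the first case, take the largest $k$ with $Q_k\le j/2$, and use $T_k=O(k^{1-2s})$. In the other two cases, take the largest $k$ with $Q_k<j$. Then $k\sim k_j$, and Theorem 4.1 gives $\log T_k\sim\log\bar\lambda_k$. These bounds match the lower bounds. ∎
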